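# Undecidability of the Exact Step Size Bound for Structural Consensus in Networks with Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader-following network achieves structural consensus if it converges however its edge weights vary in time within distance δ of their nominal values. For first order agents, Fang, Chen and Zamani gave an explicit sufficient bound on the step size. This paper shows that no algebraic test can sharpen it to an exact condition. On one fixed directed graph, with rational nominal weights and δ as input, it is undecidable whether the best possible bound equals a given number. When the graph is also part of the input, testing one step size is PSPACE-hard, and approximating the best bound to inverse polynomial accuracy is NP-hard. All three results hold for step sizes within any fixed factor greater than one of the explicit bound. Testing the gains of second order agents is PSPACE-hard as well. In the hard instances, δ is small compared with the nominal weights.

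## 1. Introduction

Linear consensus protocols for multi-agent systems (MASs) are remarkably tolerant of changes in the network. For first order agents, this was established through graph Laplacians in [1] and through products of stochastic matrices in [2]. In discrete time, such arguments need a step size small enough to keep the iteration matrices nonnegative.

Privacy is a reason to change the weights on purpose. In the encrypted protocol of [3], every state difference is multiplied by a fresh secret weight. Fang, Chen and Zamani [4] carried this idea to directed leader-following topologies. They introduced *structural consensus*, which requires convergence for every sequence of weights from prescribed intervals, and they gave a sufficient condition $\epsilon<\epsilon_0$ on the step size. The condition is conservative. With a single follower, for example, the bound can be doubled. One would therefore like to know the exact bound $\epsilon^*$ of a given network.

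Earlier work on the complexity of such questions points in two directions. On one hand, nonnegative systems are manageable. Consensus under a finite set of stochastic matrices is decidable, although NP-hard [5], and a singly exponential algorithm is known [6]. For nonnegative matrices whose rows are chosen independently, the joint spectral radius can be approximated in polynomial time [7]. On the other hand, for general finite sets of matrices, the joint spectral radius is NP-hard to approximate [8], boundedness of products is undecidable [9, 10], and stability has no semialgebraic description [11]. Stability of a time-invariant interval matrix is NP-hard to test [12].

The negative results do not apply to structural consensus. Here the rows are independent, and so are the individual edges. The matrices have Laplacian form, and every edge has the same uncertainty, so a construction can neither fix a weight nor make two weights switch together. Moreover, just above $\epsilon_0$ the iteration matrices are almost nonnegative.

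This paper shows that undecidability nevertheless begins immediately above $\epsilon_0$. We construct a network with a nearly neutral oscillating mode. An adversary who wants this mode to grow is forced to choose the weights in one particular way, apart from some free bits, and the forced weights execute a prescribed automaton on those bits. Making growth depend on the output of an automaton is an idea of Blondel and Tsitsiklis [9]. Representing signed couplings by pairs of agents is a standard lifting; see, e.g., [13]. The new step is to make the execution exact although all edges are independently uncertain.

Section 2 states the problem. Section 3 constructs the network, and Section 4 derives the lower bounds for first and second order agents. Section 5 works through a small example, and Section 6 closes the paper.

## 2. Problem Formulation

Consider a directed graph on the agents $0,\dots,N-1$. Agent $0$ is the leader. It has no incoming edge, and every other agent is reachable from it. An *instance* consists of such a graph, a positive rational nominal weight $\bar a_{ij}$ on each edge $j\to i$, and a rational $\delta$ with $0<\delta<\min\bar a_{ij}$. Weights are *admissible* if $|a_{ij}-\bar a_{ij}|\le\delta$ on every edge.

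All states are measured relative to the leader. The weights then define a matrix $L$ of order $N-1$ by
$$(Lx)_i=\sum_{j\to i}a_{ij}(x_i-x_j),\qquad x_0=0 .$$
The nominal matrix is denoted by $\bar L$. The first order MAS is
$$x[k+1]=(I-\epsilon L[k])\,x[k], \tag{1}$$
and the second order MAS is
$$p[k+1]=p[k]+v[k],\qquad v[k+1]=v[k]-L[k]\,(\gamma_1p[k]+\gamma_2v[k]). \tag{2}$$

**Definition 1** ([4]). The MAS achieves *structural consensus* if its state tends to zero for every initial state and every admissible sequence $L[k]$ with $L[0]=\bar L$.

**Definition 2.** The *exact step size bound* $\epsilon^*$ is the supremum of the numbers $\epsilon_1$ such that (1) achieves structural consensus for all $\epsilon\in(0,\epsilon_1)$.

Theorem 1 of [4] says that
$$\epsilon^*\ge\epsilon_0:=\Big(\max_i\sum_{j\to i}(\bar a_{ij}+\delta)\Big)^{-1}.$$
Our task is to find out how difficult it is to go beyond $\epsilon_0$. Throughout, $\eta\in(0,1/4]$ is an arbitrary fixed rational number. The step size under test is normalized to $1$, and every instance we construct satisfies
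$$1\le(1+2\eta)\,\epsilon_0 . \tag{3}$$

Besides the NP-hardness of 3-SAT, we use two published results.

**Fact 1** ([10]). Given rational $46\times46$ matrices $B_1,B_2$ and rational vectors $f_0,c_0$, it is undecidable whether $\psi(w):=c_0^{\mathsf T}B_{w_t}\cdots B_{w_1}f_0$ is positive for some finite word $w$ over $\{1,2\}$.

This is the strict threshold problem for probabilistic automata, with the threshold subtracted from the final vector.

**Fact 2** (periodic satisfiability [14]). Given a 3-CNF formula $\Phi(u,u')$ in two vectors of $r$ Boolean variables, it is PSPACE-complete to decide whether some infinite sequence $u[0],u[1],\dots$ satisfies $\Phi(u[t],u[t+1])$ for all $t$.

## 3. Network Implementation of an Automaton

An *automaton* with $n$ states consists of rational $n\times n$ matrices $M_+,M_-$, rational vectors $f,c$, and a map $J$ from $\{1,\dots,n\}$ to itself. Its letters are the vectors $\theta\in\{\pm1\}^n$, and state $i$ reads the bit $\theta_{J(i)}$. That is, column $i$ of the transition matrix $M(\theta)$ is column $i$ of $M_{\theta_{J(i)}}$. The *value* of a word is
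$$\varphi(\theta^1\cdots\theta^t)=c^{\mathsf T}M(\theta^t)\cdots M(\theta^1)f .$$
Positive rescaling does not change the signs of the values, so we assume
$$|(M_\pm)_{ij}|\le\tfrac14,\qquad |f_i|\le\tfrac18,\qquad |c_i|\le1 .$$
Put
$$\nu=\frac1{32n},\quad \kappa=\frac{\eta}{60n},\quad \delta=\frac{\eta^2}{10^6n^2},\quad \lambda=8\nu^2\delta,\quad C=n+24n\nu\delta^2 .$$

We work with $y[k]=(-1)^kx[k]$. For $\epsilon=1$, this state evolves by the matrices $A=L-I$, which are called admissible when $L$ is.

### 3.1. Construction

The followers come in pairs $U=(U^+,U^-)$, and we write $y_{U^\pm}=m_U\pm d_U$. There is one *clock* pair $O$, and there are $n$ *guess* pairs $G_j$. There are also $10n$ *internal* pairs $R_{i\tau}$, $P_{i\tau\beta}$, $Q_{i\tau\beta}$, where $1\le i\le n$ and $\tau,\beta\in\{\pm1\}$. Thus $N=22n+3\le25n$.

We first specify reference weights $a^*_{ij}$. A *link* from $U$ to $V$ with *total* $t$ and *gain* $g$ consists of the edges $U^\pm\to V^\pm$ of weight $(t-g)/2$ and the edges $U^\mp\to V^\pm$ of weight $(t+g)/2$. The links are as follows.

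| Receiver | Sender | Total | Gain |
|---|---|---|---|
| $G_j$ | $O$ | $1$ | $1/2$ |
| $R_{i\tau}$ | $O$ | $7/8$ | $1/4+2\delta\tau f_i$ |
| $R_{i\tau}$ | every $G_j$ | $2\nu$ | $0$ |
| $R_{i\tau}$ | every $Q_{j\tau'\beta}$ | $\nu/2$ | $\nu\tau\tau'(M_\beta)_{ij}$ |
| $P_{i\tau\beta}$ | $O$ | $7/8$ | $-\nu\big(\beta(1/2+\delta)+1/4\big)$ |
| $P_{i\tau\beta}$ | every $G_j$ | $2\nu$ | $\nu\beta$ if $j=J(i)$, otherwise $0$ |
| $P_{i\tau\beta}$ | $R_{i\tau}$ | $1/16$ | $\nu$ |
| $Q_{i\tau\beta}$ | $O$ | $7/8$ | $0$ |
| $Q_{i\tau\beta}$ | every $G_j$ | $2\nu$ | $0$ |
| $Q_{i\tau\beta}$ | $P_{i\tau\beta}$ | $1/16$ | $2\delta$ |
| $O$ | every $R_{i\tau}$ | $6\kappa$ | $\kappa(2+\tau c_i)$ |
| $O$ | every $P_{i\tau\beta}$ | $6\kappa$ | $\kappa$ |
| $O$ | every $Q_{i\tau\beta}$ | $6\kappa$ | $\kappa(2+\beta)$ |

In addition, each clock agent receives an edge of weight $1-\eta-\kappa C$ from the other clock agent, and an edge of weight $\eta+\kappa C$ from the leader. The graph depends only on $n$. The incoming weights sum to $1+\eta$ at the clock agents and to $1$ at all other followers.

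Let $A^*$ be the matrix $L-I$ of the reference weights. It acts separately on $d$ and $m$. For $V\ne O$, it gives
$$d_V'=\sum_Ug_{VU}d_U,\qquad m_V'=-\sum_Ut_{VU}m_U, \tag{4}$$
and at the clock it gives
$$d_O'=(1-\kappa C)d_O+\sum_{U\text{ internal}}g_{OU}d_U,\qquad m_O'=-(1-2\eta-\kappa C)m_O-6\kappa\sum_{U\text{ internal}}m_U . \tag{5}$$
Let $\|m\|=\max\{|m_O|,\tfrac23\max_{U\ne O}|m_U|\}$. Then $|m'_O|\le(1-2\eta+\tfrac32\eta)\|m\|$, and $|m_V'|\le\frac{17}{16}\|m\|$ for $V\neq O$. Hence
$$\|m'\|\le(1-\eta/2)\|m\| . \tag{6}$$

Next, assign to each agent a *level* $b_i$. The levels of $O^\pm$, $G_j^\pm$ and $R_{i\tau}^\pm$ are $\pm1$, $\pm\frac12$ and $\pm\frac14$, respectively. All other agents, including the leader, have level $0$. The only edges between equal levels are those from $P$ pairs to $Q$ pairs.

On edges into guess agents, the nominal weights are $\bar a_{ij}=a^*_{ij}$. For every other follower $i=U^\pm$, they are
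$$\bar a_{ij}=a^*_{ij}\mp\delta\,\mathrm{sgn}(b_i-b_j),\qquad \mathrm{sgn}\,0=0. \tag{7}$$
Every link has $|g|\le t/2$, so its weights are at least $t/4>2\delta$. The additional clock edges also have weights above $2\delta$. Therefore $\bar a_{ij}>\delta$ on every edge. The admissible weights into any agent sum to at most $1+\eta+2\delta N\le1+2\eta$, which proves (3). For all admissible matrices,
$$\|A-A^*\|_\infty\le4\delta N,\qquad \|L\|_\infty\le3 . \tag{8}$$

### 3.2. Execution of the Automaton

For a state $y$ and a vector $s$ with entries $\pm1$, let $A(y,s)$ be the admissible matrix with weights
$$a_{ij}=\bar a_{ij}+\delta s_i\,\mathrm{sgn}(y_i-y_j).$$
Since $(Ay)_i=-y_i+\sum_ja_{ij}(y_i-y_j)$, these weights maximize $s_i(Ay)_i$ for every $i$. Call $s$ *regular* if $s_{U^\pm}=\pm1$ for all pairs other than the guess pairs.

A *run* is a choice of $\sigma[-2],\sigma[-1],\sigma[0]\in\{\pm1\}^n$ and of regular vectors $s[0],s[1],\dots$. It determines
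$$\sigma_j[k+1]=\tfrac12\big(s_{G_j^+}[k]-s_{G_j^-}[k]\big)\in\{-1,0,1\},\qquad \theta_j[k]=\mathrm{sgn}\big(\sigma_j[k]-\tfrac12\big),$$
and the vectors
$$z[-2]=z[-1]=z[0]=f,\qquad z[k+3]=f+\lambda M(\theta[k])\,z[k].$$
By induction, $\|z[k]\|_\infty\le1/4$. The *reward* at time $k\ge0$ is
$$\rho[k]=4\kappa\delta\,c^{\mathsf T}z[k]-16\kappa\nu\delta^2\,\#\{i:\sigma_{J(i)}[k-2]=0\}. \tag{9}$$
Expanding the recursion gives
$$c^{\mathsf T}z[k]=\sum_{0\le t\le(k+2)/3}\lambda^t\,\varphi\big(\theta[k-3t]\cdots\theta[k-6]\,\theta[k-3]\big), \tag{10}$$
where $t=0$ stands for the empty word. A run thus feeds three interleaved words to the automaton and collects the values of their factors, that is, their contiguous subwords. We say that a run *plays* an infinite word if $\sigma=\theta$ and all three interleaved words equal that word. Every infinite word can be played.

Let $e$ be the state with $d_O=1$ and with all other $d_U$ and all $m_U$ equal to zero.

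**Lemma 1.** *For every run there are states $y[k]$ with $d_O[k]=1$ and $|y_i[k]-b_i|\le1/10$ such that*
$$A(y[k],s[k])\,y[k]=y[k+1]+\rho[k]\,e . \tag{11}$$
*The state $y[k]$ does not depend on $s[k],s[k+1],\dots$.*

*Proof:* Put $\zeta_{i\tau\beta}[k]=\beta(\sigma_{J(i)}[k]-\frac12)+\tau z_i[k]$. Then $\frac14\le|\zeta_{i\tau\beta}|\le\frac74$, and $\zeta_{i\tau\beta}>0$ exactly when $\beta=\theta_{J(i)}$. Define $d_O[k]=1$ and
$$d_{G_j}[k]=\tfrac12+2\delta\sigma_j[k],\qquad d_{R_{i\tau}}[k]=\tfrac14+2\delta\tau z_i[k],$$
$$d_{P_{i\tau\beta}}[k]=2\nu\delta\,\zeta_{i\tau\beta}[k-1],\qquad d_{Q_{i\tau\beta}}[k]=8\nu\delta^2\max\{\zeta_{i\tau\beta}[k-2],0\}.$$
Let $m[0]=0$. Obtain $m[k+1]$ from $m[k]$ by applying (4) and (5), and then adding $\delta(s_{G_j^+}[k]+s_{G_j^-}[k])$ to each $m_{G_j}$.

By (6), $\|m[k]\|\le4\delta/\eta$ for all $k$. Hence every agent is within $1/10$ of its level. Each internal pair receives total $7/8$ from $O$, total $2\nu$ from each guess pair, and total $1/16$ from internal pairs. By induction, all internal pairs therefore have the same mean. Also $|d_Q|\le14\nu\delta^2<\nu\delta/2\le|d_P|$. Thus both agents of $Q_{i\tau\beta}$ lie between the two agents of $P_{i\tau\beta}$.

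Now compare $A(y,s)y$ with $A^*y$, where $y=y[k]$ and $s=s[k]$. There are three kinds of edges.

- An edge between different levels that does not enter a guess agent has $\mathrm{sgn}(y_i-y_j)=\mathrm{sgn}(b_i-b_j)$. By (7), its weight is exactly $a^*_{ij}$.
- A guess agent $i$ lies between the clock agents. Its two edges add $\delta s_i(|y_i-y_{O^+}|+|y_i-y_{O^-}|)=2\delta s_i$.
- In the same way, the edges from $P_{i\tau\beta}$ add $\pm2\delta|d_{P_{i\tau\beta}}|$ at $Q_{i\tau\beta}^\pm$.

Consequently, the means and the guess coordinates of $A(y,s)y$ are those of $y[k+1]$. For the internal pairs, the table gives
$$d'_{P_{i\tau\beta}}=\nu\beta\big(d_{G_{J(i)}}-\tfrac12-\delta\big)+\nu\big(d_{R_{i\tau}}-\tfrac14\big)=2\nu\delta\,\zeta_{i\tau\beta}[k],$$
$$d'_{Q_{i\tau\beta}}=2\delta\big(d_{P_{i\tau\beta}}+|d_{P_{i\tau\beta}}|\big)=8\nu\delta^2\max\{\zeta_{i\tau\beta}[k-1],0\}.$$
The sum $\sum_{\tau'}\tau'\max\{\zeta_{j\tau'\beta},0\}$ equals $2z_j$ if $\beta=\theta_{J(j)}$, and zero otherwise. Hence
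$$d'_{R_{i\tau}}=\tfrac14+2\delta\tau\big(f+\lambda M(\theta[k-2])z[k-2]\big)_i=\tfrac14+2\delta\tau z_i[k+1].$$

It remains to evaluate the sum for $d'_O$ in (5). The $R$ pairs contribute $\kappa(n+4\delta c^{\mathsf T}z[k])$, and the contributions of the $P$ pairs cancel. For the $Q$ pairs, note that $\sum_{\tau,\beta}(2+\beta)\max\{\zeta_{i\tau\beta},0\}$ equals $3$ when $\sigma_{J(i)}=\pm1$, and equals $1$ when $\sigma_{J(i)}=0$. By the choice of $C$, we obtain $d'_O=1+\rho[k]$. ∎

### 3.3. Comparison with Arbitrary Weights

We now show that runs control the growth under all admissible weights. For a vector $\ell$, put $\pi_U=\ell_{U^+}-\ell_{U^-}$ and $\chi_U=\ell_{U^+}+\ell_{U^-}$, so that
$$\ell^{\mathsf T}y=\sum_U(\pi_Ud_U+\chi_Um_U).$$
The norm dual to $\|m\|$ is $\|\chi\|_*=|\chi_O|+\frac32\sum_{U\ne O}|\chi_U|$. Let $\mathcal K$ be the cone defined by $\pi_O>0$ and
$$\tfrac12\kappa\pi_O\le\pi_U\le4\kappa\pi_O\ \ (U\text{ internal}),\qquad|\pi_{G_j}|\le\kappa\pi_O,\qquad\|\chi\|_*\le\tfrac14\kappa\pi_O .$$
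For $\ell\in\mathcal K$, the entry $\ell_{U^\pm}$ has sign $\pm$ unless $U$ is a guess pair. Since $41n\kappa+\kappa/4\le1/2$, we also have
$$\|\ell\|_1\le2\pi_O,\qquad \tfrac12\pi_O\le\ell^{\mathsf T}y[k]\le2\pi_O \tag{12}$$
for every state $y[k]$ of Lemma 1.

**Lemma 2.** *Let $\ell\in\mathcal K$, let $A$ be admissible, and let $\|\omega\|_1\le10\delta\pi_O$. Then $\ell'=A^{\mathsf T}\ell+\omega$ belongs to $\mathcal K$, and $\pi'_O\ge\pi_O/2$.*

*Proof:* Normalize $\pi_O=1$, and first take $\ell'=(A^*)^{\mathsf T}\ell$. The gain from an internal pair to $O$ lies in $[\kappa,3\kappa]$. The absolute values of its gains to internal pairs sum to at most $1/16$. Hence
$$\tfrac34\kappa\le\pi'_U\le\tfrac{13}4\kappa\qquad(U\text{ internal}).$$
The table and (6) also give
$$|\pi'_{G_j}|\le4n\nu\cdot4\kappa=\tfrac12\kappa,\qquad \|\chi'\|_*\le(1-\eta/2)\tfrac14\kappa,$$
$$|\pi'_O-1|\le\kappa C+\tfrac12n\kappa+\big(\tfrac23n+4n\nu\big)4\kappa\le5n\kappa=\eta/12 .$$

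By (8) and (12), passing to $A^{\mathsf T}\ell+\omega$ changes $\ell'$ by at most $8\delta N+10\delta\le16\delta N$ in the 1-norm. Each $\pi'_U$, and also $\|\chi'\|_*$, therefore changes by at most $24\delta N\le\eta\kappa/20$. After this change, $|\pi'_O-1|\le\eta/10$ and $\|\chi'\|_*\le(1-3\eta/10)\kappa/4$. Moreover, $0.7\kappa\le\pi_U'\le3.3\kappa$ for internal $U$, and $|\pi'_{G_j}|\le0.6\kappa$. These bounds imply both claims. ∎

Write $\Pi_T=(\epsilon L[T-1]-I)\cdots(\epsilon L[0]-I)$ and $\Gamma(t)=\max\{2t,t/2\}$.

**Lemma 3.** *Let $|\epsilon-1|\le\delta$.*

*(a) Every admissible sequence, with $L[0]$ nominal or not, satisfies*
$$\|\Pi_T\|_\infty\le\frac{128}{\kappa}\max_{\text{runs}}\ \exp\sum_{k<T}\Gamma\big(\rho[k]+12|\epsilon-1|\big).$$

*(b) Suppose that some run has nonnegative rewards and that $\prod_{k<T}(1+\rho[k]/2-24|\epsilon-1|)$ does not tend to zero. Then (1) does not achieve structural consensus.*

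*Proof:* Take $\ell[T]\in\mathcal K$, put $A_k=L[k]-I$, and define backwards
$$\ell[k]=A_k^{\mathsf T}\ell[k+1]+(\epsilon-1)L[k]^{\mathsf T}\ell[k+1].$$
Then $\ell[0]=\Pi_T^{\mathsf T}\ell[T]$. The last term has 1-norm at most $6|\epsilon-1|\pi_O[k+1]$. By Lemma 2 and induction, all $\ell[k]$ lie in $\mathcal K$. Given a run, put $h_k=\ell[k]^{\mathsf T}y[k]$, and note that $\|y[k]\|_\infty\le2$.

(a) Choose a run in which, for $k<T$, the vector $s[k]$ consists of the signs of $\ell[k+1]$, with zeros counted as positive. These vectors are regular, and $A(y[k],s[k])$ maximizes $\ell[k+1]^{\mathsf T}Ay[k]$ over admissible $A$. From (11) and (12),
$$h_k\le h_{k+1}+\big(\rho[k]+12|\epsilon-1|\big)\pi_O[k+1]\le h_{k+1}\exp\Gamma\big(\rho[k]+12|\epsilon-1|\big).$$
Let $E$ be the maximum in the statement. Then $\|\ell[0]\|_1\le4h_0\le8E\,\pi_O[T]$.

Let $\ell^\circ$ have $\pi_O=1$, $\pi_U=2\kappa$ for internal $U$, and all other coordinates zero. Adding $\pm\kappa/8$ to its $i$-th entry gives two vectors in $\mathcal K$ with $\pi_O\le2$. Applying the estimate to both and subtracting shows that row $i$ of $\Pi_T$ has 1-norm at most $128E/\kappa$.

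(b) Use the matrices $A_k=A(y[k],s[k])$ of the given run. Now (11) and (12) yield
$$h_k\ge h_{k+1}+\big(\rho[k]-12|\epsilon-1|\big)\pi_O[k+1]\ge\big(1+\rho[k]/2-24|\epsilon-1|\big)h_{k+1}.$$
With $\ell[T]=\ell^\circ$, it follows that $\pi_O[0]$ does not tend to zero as $T\to\infty$. By Lemma 2, one further backward step with the nominal weights reduces $\pi_O$ by at most a factor of two. Thus $\Pi_T(\epsilon\bar L-I)$ does not tend to zero, and the sequence $\bar L,L[0],L[1],\dots$ violates Definition 1. ∎

## 4. Complexity of Structural Consensus

### 4.1. First Order Dynamics

One more lemma is needed to pass from one step size to all smaller ones. It holds for every instance.

**Lemma 4.** *If the finite products of admissible matrices $I-\epsilon_1L$ are uniformly bounded, then $\epsilon^*\ge\epsilon_1$.*

*Proof:* Following [15], let $|x|$ be the supremum of $\|Fx\|_\infty$ over all these products $F$, including the empty one. Every such product has induced norm at most $1$.

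Fix $0<\epsilon'<\min\{\epsilon_0,\epsilon_1\}$. With the leader included, the iteration matrices for $\epsilon'$ are stochastic, and their diagonal and edge entries are at least some $\alpha>0$. A product of $N$ of them has all entries of the leader's column at least $\alpha^N$. The products for the followers therefore tend to zero uniformly. Writing $F_T(\epsilon)$ for the product of $T$ matrices $I-\epsilon L[k]$, we can choose $T$ with $|F_T(\epsilon')|\le1/2$ for all admissible sequences.

Let $\epsilon=t\epsilon_1$ with $0<t<1$. Expanding $I-\epsilon L=(1-t)I+t(I-\epsilon_1L)$ expresses $F_T(\epsilon)$ as a convex combination of $2^T$ products of norm at most $1$. Each coefficient is at least $q=\min\{t,1-t\}^T$. The matrix $F_T(\epsilon')$ is a convex combination of the same products. Hence $F_T(\epsilon)-qF_T(\epsilon')$ has nonnegative coefficients that sum to $1-q$. This gives $|F_T(\epsilon)|\le1-q/2$, which implies structural consensus. ∎

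**Theorem 1.** *There is a fixed leader-following graph with $3149$ agents on which the following problem is undecidable: given rational nominal weights and $\delta$ satisfying (3), determine whether $\epsilon^*=1$ or $\epsilon^*<1$.*

*Proof:* Take an input of Fact 1. Let all states of the automaton read the same bit, whose values we write as $\mathtt0$ and $\mathtt1$. Encode the letters $1,2$ as $\mathtt{10},\mathtt{110}$, and let $\hat w$ be the encoding of $w$. We construct an automaton with
$$\varphi(\mathtt{1110}\,\hat w\,\mathtt{111})=\psi(w)$$
and with $\varphi=0$ on all other words.

Four states read the prefix $\mathtt{1110}$ and load $f_0$ into the first of three blocks of $46$ states. The bit $\mathtt1$ copies the first block to the second and the second to the third. It also maps the third block to a single output state by $c_0^{\mathsf T}$. The bit $\mathtt0$ maps the second block to the first by $B_1$, and the third block to the first by $B_2$. There are no other transitions. Rescale this automaton and build its network. Here $n=143$, so $N=3149$ and the graph is fixed.

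Suppose that $\psi\le0$ on all words. By (9) and (10), all rewards are nonpositive. Lemma 3(a) shows that the products for $\epsilon=1$ are bounded, and Lemma 4 gives $\epsilon^*\ge1$. A run playing $\mathtt{000}\cdots$ has zero rewards, so structural consensus fails at $\epsilon=1$ by Lemma 3(b). Thus $\epsilon^*=1$.

Suppose instead that $\psi(w)>0$. Play the periodic word with period $\mathtt{1110}\,\hat w$. The string $\mathtt{111}$ occurs only at the start of a period, so the only factor with nonzero value is $\mathtt{1110}\,\hat w\,\mathtt{111}$. All rewards are therefore nonnegative, and they exceed a positive constant along an arithmetic progression of times. The product in Lemma 3(b) then tends to infinity for some $\epsilon<1$. Thus $\epsilon^*<1$. ∎

**Corollary 1.** *On this graph, structural consensus of (1) is not equivalent to any finite formula in $\bar a_{ij},\delta,\epsilon$ built from polynomial inequalities with rational coefficients, logical connectives, and quantifiers over real variables.*

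*Proof:* With such a formula, the statement that all $\epsilon\in(0,1)$ give structural consensus would be decidable by Tarski's procedure [16]. This contradicts Theorem 1. ∎

**Remark 1.** The corollary covers eigenvalue conditions on all admissible matrices, or on all their products up to a fixed length. It also covers linear matrix inequalities of fixed size and polynomial Lyapunov functions of fixed degree. None of these tests is exact on this graph.

**Theorem 2.** *For instances satisfying (3), with the graph as part of the input, the following hold.*

*(a) It is PSPACE-hard to decide whether (1) achieves structural consensus with $\epsilon=1$.*

*(b) For some constant $K=K(\eta)$, it is NP-hard to distinguish $\epsilon^*\le1$ from $\epsilon^*\ge1+N^{-K}$.*

*Proof:* A *pattern* prescribes one bit in each of two or three consecutive letters. Given a list of patterns, form an automaton with a separate path of states for each pattern. Each transition has weight $1/4$ and is present only for the prescribed value of the bit. Set $f_i=1/8$ at the first state of each path and $c_i=-1$ at the last, with all other entries zero. Then $\varphi\le0$. A word matching a pattern has $\varphi\le-2^{-9}$, and all other words have value zero.

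If some infinite word avoids all patterns, a run playing it has zero rewards. By Lemma 3(b), structural consensus fails at $\epsilon=1$, and so $\epsilon^*\le1$.

Otherwise, there is a length $T_0$ such that every word of that length contains a pattern. One may always take $T_0=4^n+2$. Indeed, a word of this length repeats a pair of consecutive letters, so an avoiding word could be continued periodically. Put
$$\rho_0=2^{-7}\kappa\delta\lambda^3,\qquad \xi=\frac{\rho_0}{64T_0}.$$
By (9) and (10), all rewards are nonpositive, and any $4T_0$ consecutive times include a reward of at most $-\rho_0$. Over such a block of times,
$$\sum\Gamma(\rho[k]+\xi)\le8T_0\xi-\tfrac12(\rho_0-\xi)\le-\rho_0/8 .$$
For $1\le\epsilon\le1+\xi/12$, Lemma 3(a) therefore gives
$$\|\Pi_T\|_\infty\le\frac{256}{\kappa}\exp\Big(-\frac{\rho_0}8\Big\lfloor\frac T{4T_0}\Big\rfloor\Big). \tag{13}$$
So structural consensus holds at $\epsilon=1$, and $\epsilon^*\ge1+\xi/12$ by Lemma 4.

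It remains to choose the patterns. In both lists below, the automaton has at least as many states as there are bits in use, and the network is built in polynomial time.

(a) Let $\Phi$ be an input of Fact 2. Use four groups $u^0,\dots,u^3$ of $r$ bits in each letter. Patterns of length two forbid $u_j^{q+1}[t+1]\ne u_j^q[t]$ for $q=0,1,2$. A word avoiding them has $u^q[t+q]=u^0[t]$.

Consider a clause of $\Phi(u^0[t],u^0[t+1])$. For $q=1,2,3$, its $q$-th literal involves some bit $u_j^0[t+o]$ with $o\in\{0,1\}$. This bit equals $u_j^{q-o}[t+q]$. Falsity of the clause is thus a pattern on the letters $t+1,t+2,t+3$, and we add it to the list. An infinite avoiding word now yields a solution $u^0$ of $\Phi$. Conversely, a solution $u$ yields the avoiding word $u^q[t]=u[t+3-q]$. Since PSPACE is closed under complement, (a) follows.

(b) Given a 3-SAT formula, use one bit for each variable. Forbid a change of any of these bits between consecutive letters. For each clause, forbid its three literals from being false when read in three consecutive letters, one literal in each. A satisfying assignment gives a constant avoiding word. If there is none, we can take $T_0=3$, and then $\xi\ge K_0n^{-15}$ for some $K_0>0$ depending only on $\eta$. ∎

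### 4.2. Second Order Dynamics

The same networks give a lower bound for testing the gains of (2).

**Theorem 3.** *Given an instance and a positive rational $\gamma_1$, written in binary, it is PSPACE-hard to decide whether (2) achieves structural consensus with $\gamma_2=1$.*

*Proof:* Take the automaton of Theorem 2(a) and add one isolated state. Compute all constants for the enlarged $n$, with $T_0=4^n+2$. Give the new state $f_i=1/8$ and $c_i=2\xi/(\kappa\delta)\le1$. This adds $\xi$ to every reward. Set $\gamma_1=\kappa\xi/1024$. All these numbers have polynomially many digits.

In the coordinates $w=(-1)^k(v+\gamma_1p)$ and $\tilde w=(-1)^k\gamma_1p$, the system (2) becomes
$$w[k+1]=A_kw[k]-\gamma_1(w[k]-\tilde w[k]),\qquad \tilde w[k+1]=-(1-\gamma_1)\tilde w[k]-\gamma_1w[k]. \tag{14}$$

Suppose that $\Phi$ has no infinite solution. The derivation of (13) allowed for an addition of $\xi$ to the rewards, so (13) holds for $\epsilon=1$. Summing it over $T$ gives
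$$\sum_{T\ge0}\sup\|\Pi_T\|_\infty\le\Sigma:=\frac{256}{\kappa\xi}.$$
Let $S$ and $\tilde S$ be the sums of $\|w[k]\|_\infty$ and $\|\tilde w[k]\|_\infty$ up to any finite time. Variation of constants in (14) gives
$$\tilde S\le\|\tilde w[0]\|_\infty/\gamma_1+S,\qquad S\le\Sigma\big(\|w[0]\|_\infty+\gamma_1S+\gamma_1\tilde S\big).$$
Since $2\gamma_1\Sigma=1/2$, both sums are bounded independently of the time. Structural consensus follows.

Suppose that $\Phi$ has an infinite solution. Then some run has $\rho[k]=\xi$ for all $k$. Use its matrices $A_k=A(y[k],s[k])$ in the transpose of (14):
$$\ell[k]=A_k^{\mathsf T}\ell[k+1]-\gamma_1\big(\ell[k+1]+\tilde\ell[k+1]\big),\qquad \tilde\ell[k]=\gamma_1\ell[k+1]-(1-\gamma_1)\tilde\ell[k+1],$$
with $\ell[T]=\ell^\circ$ and $\tilde\ell[T]=0$. We show by backward induction that $\ell[k]\in\mathcal K$ and that $h_k=\ell[k]^{\mathsf T}y[k]$ satisfies $h_k\ge h_{k+1}$. The induction hypothesis and (12) give
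$$\|\tilde\ell[k+1]\|_1\le\max_{k<j\le T}\|\ell[j]\|_1\le4h_{k+1}\le8\pi_O[k+1].$$
The term added to $A_k^{\mathsf T}\ell[k+1]$ thus has 1-norm at most $10\gamma_1\pi_O[k+1]$. Since $\gamma_1\le\delta$, Lemma 2 applies, and (11) yields
$$h_k\ge h_{k+1}+(\xi-20\gamma_1)\pi_O[k+1]\ge h_{k+1}.$$
This completes the induction, and $\pi_O[0]\ge h_T/2\ge1/4$. By the same estimate and Lemma 2, one more backward step with the nominal weights leaves $\pi_O\ge1/8$. As $T$ is arbitrary, the transition matrices of (14) do not tend to zero, and structural consensus fails. ∎

## 5. Example

A two-agent network shows by direct calculation that a test for structural consensus can err in either direction. Let the follower have nominal weight $1$, and let $\delta=1/2$.

For first order dynamics, the state is multiplied at each step by $1-\epsilon a[k]$ with $a[k]\in[1/2,3/2]$. Hence $\epsilon_0=2/3$, whereas $\epsilon^*=4/3$.

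For second order dynamics, take $\gamma_1=1$ and $\gamma_2=3/2$. Lemma 2 of [4] produces these gains from the values $r_{\min}=1/2$, $r_{\max}=3/2$, $\cot\theta_{\max}=16$, $\varrho=1/2$ and $\kappa=1$, in the notation of that paper. The iteration matrix
$$F(a)=\begin{pmatrix}1&1\\-a&1-\tfrac32a\end{pmatrix}$$
is Schur stable for every admissible $a$. However, $F(1/2)F(3/2)$ has trace $-21/16$ and determinant $3/16$. Its characteristic polynomial equals $-1/8$ at $-1$, so it has an eigenvalue below $-1$. As $F(1)$ is invertible, alternating the two extreme weights after the first step makes some trajectory diverge.

The gain selection in Theorem 2 of [4] is therefore not sufficient as stated. The proofs in [4] infer convergence of a matrix product from the eigenvalues of its factors. The first order theorem there remains true, by the stochastic matrix argument in the proof of Lemma 4.

## 6. Conclusion

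Every step size below $\epsilon_0$ gives structural consensus. Within any fixed factor above $\epsilon_0$, comparing the exact bound with a given number is undecidable on a fixed graph, and testing one step size is PSPACE-hard over general graphs. Testing second order gains is also PSPACE-hard. Every algebraic refinement of the sufficient condition of [4] must therefore remain conservative on some networks.

These results concern worst-case weight sequences, as Definition 1 requires, and they use a small $\delta$. They do not rule out efficient approximation of $\epsilon^*$ within a constant factor. They also leave open whether structural consensus at a single given step size is decidable.
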